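\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tight Uplink Bit Complexity of Reproducing Convex Federated Gradient Descent in the Many-Client, High-Dimensional Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient compressors for federated learning exploit low rank within a gradient and similarity between rounds, while trying to leave the training run unchanged. We ask how many uplink bits this requires. The reference run is $T$ rounds of full-gradient descent with $N\ge2$ clients. The losses are smooth and convex, and the gradients are $l\times m$ matrices of rank at most $k$, where $k\le m\le l$ and $k=m$ imposes no restriction. The server must recover the last iterate with root-mean-square error $\eps R$, where $R$ bounds the initial distance to a minimizer and the scaled initial gradients. We prove that the optimal uplink is
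\[
\Theta\big(kl\,N^{2/3}\,T^{1/3}\,\eps^{-2/3}\big)\ \text{bits}
\]
when $1/(T\sqrt N)\le\eps\le\min\{1,N/T\}$, $T/(N\eps^2)\ge C\log^3(2T)$ and $kl\ge C(T+N^2\log NT)$, for an absolute constant $C$. The lower bound holds for every randomized interactive protocol, even with unlimited local computation and a free downlink. The upper bound is attained by a low-rank predictive code. If $\eps<1/(T\sqrt N)$ and $T\ge C$, then under the same dimension condition $\Omega(NTkl)$ bits are necessary, although adjacent gradients are provably close. For $T>N/\eps$ we prove only a lower bound.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning, a server trains a model from gradients uploaded by clients, and the uplink is usually the scarce resource. Zheng et al.~\cite{gradestc} report two kinds of redundancy in these uploads. A reshaped gradient is close to a low-rank matrix (spatial correlation), and a client's gradient changes little between adjacent rounds (temporal correlation). Their method, GradESTC, stores a small basis at both ends of the link and replaces a few of its vectors in each round. In their experiments the uplink falls sharply while training stays close to the uncompressed run.

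Their analysis assumes the temporal correlation and proves convergence to a neighborhood of a stationary point. It does not say how much the two correlations can save, or whether a more elaborate compressor could save far more. The study of Edin et al.~\cite{edin} also identifies the usefulness of these correlations as an open question.

We make the question precise by asking that compression be transparent: the server should end with nearly the model that it would have obtained without compression. This is stronger than asking for a small training loss. It matters when many models fit the data and the choice among them is made by the training path and the stopping time. We take the reference run to be gradient descent on smooth convex losses, and we let the protocol do anything at all.

This freedom is the main difficulty. A client knows its whole loss. It can look ahead, solve subproblems, or combine the gradients of many rounds into one message. A lower bound on the number of gradient evaluations therefore does not bound the number of bits. We instead build convex losses on which gradient descent performs many separate table lookups, and show that each lookup costs as much as a typical client sending a constant number of bits per coordinate.

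Our contributions are as follows. Throughout, the losses are smooth and convex, and
\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{T,\ \frac1\eps,\ \Big(\frac{T}{N\eps^2}\Big)^{1/3}\Big\}.
\end{equation}
\begin{itemize}
\item We prove that every protocol that reproduces the last iterate needs $\Omega(Nkl\Lambda)$ uplink bits, provided $N\ge2$, $\Lambda$ exceeds an absolute constant, and $kl\ge C(T+N^2\log NT)$. This is the main result. It applies to any combination of quantization, sparsification, low-rank approximation, basis reuse, error feedback and local computation.
\item For $T\le N/\eps$, we give a predictive code that reproduces every iterate. Its cost matches the lower bound up to a constant in the range stated in the abstract, and up to logarithmic terms wherever else both bounds apply. Temporal correlation is not assumed, because it follows from convexity.
\item In the range where the bounds match, they give the exact order of both savings. Compared with one bit per coordinate, client and round, low rank saves a factor $m/k$ and temporal correlation saves a factor $(N\eps^2T^2)^{1/3}$. These factors multiply, and no protocol saves more than a further constant in the worst case.
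\end{itemize}

\section{Related Work}

\paragraph{Compression and Correlations}
QSGD~\cite{qsgd} combines randomized rounding with variable-length integer codes, and ATOMO~\cite{atomo} gives unbiased low-rank compression. Earlier gradients are reused in~\cite{lag,diana,temporal,gradestc}. Our protocol uses the prediction mechanism of DIANA~\cite{diana} with the client sampling of SAGA~\cite{saga}, and its Lyapunov argument follows the pattern of those papers. The new elements are the comparison with a moving reference iterate and the resulting rate schedule. Lin, Kostina and Hassibi~\cite{dqgd} also design quantizers that follow the unquantized trajectory. They measure the linear convergence rate on strongly convex problems as a function of the bits per iteration.

\paragraph{Lower Bounds for Distributed Optimization}
Bounds for unrestricted protocols go back to Tsitsiklis and Luo~\cite{tl} and were extended to many clients by Korhonen and Alistarh~\cite{ka}. They are logarithmic in the accuracy. Larger bounds are known for exact or nearly exact linear algebra~\cite{vww}. The bounds that grow polynomially with the condition number restrict the local operations~\cite{as} or prescribe a class of compressors~\cite{huang}; see~\cite{bicolor} for a recent discussion. All of these concern finding a solution. We know of no earlier bound for unrestricted protocols that gives the polynomial cost of reproducing a convex training run.

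\paragraph{Information-Theoretic Tools}
One step of our proof is a bound for distributed Gaussian mean estimation, a problem studied in~\cite{zdjw,bgmnw}. We use the Fisher information argument of Barnes, Han and \"Ozg\"ur~\cite{bho} and the logarithmic Sobolev inequality~\cite{gross}, whose use in estimation bounds appears in~\cite{aras}. Measuring information under the null hypothesis, so that the costs of separate tests add, is an idea of Bar-Yossef et al.~\cite{bjks}. Smoothing a maximum of affine functions is standard in oracle lower bounds~\cite{gn}. Our contribution is the convex construction that forces a protocol to solve many such tests, and the reduction through a hidden codebook.

\section{Our Approach}

The model is a matrix in $\R^{l\times m}$ with $m\le l$, and $\|\cdot\|$ is the Frobenius norm. Client $i$ holds a loss $f_i$, and $f=\frac1N\sum_i f_i$. The reference run starts at a public point $z_0$ and follows
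\begin{equation}
z_{t+1}=z_t-\tfrac1L\nabla f(z_t).
\end{equation}
In this section we rescale so that $L=R=1$. Table~\ref{tab:notation} lists the notation. Algorithms~\ref{alg:client} and~\ref{alg:server} give the two sides of the protocol.

\begin{table}[b]
\centering
\caption{Summary of Key Notations}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$N,\ T$ & Numbers of clients and of reference rounds\\
$l,\ m,\ k$ & Shape and maximal rank of a gradient\\
$L,\ R,\ \eps$ & Smoothness, initial scale, relative accuracy\\
$z_t,\ x_t$ & Reference iterate and the server's estimate\\
$h_i$ & Shared prediction of the gradient of client $i$\\
$p_t,\ \delta_t$ & Upload probability and precision in round $t$\\
$[A]_k$ & A best rank-$k$ approximation of $A$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Compression by Rounded Factors}\label{sec:codec}

Let $\Delta$ have rank at most $k'=\min\{2k,m\}$, and let $\delta>0$. Write $\Delta=UW^\top$, where $W\in\R^{m\times k'}$ has orthonormal columns, and put $a=\lceil\|\Delta\|/\delta\rceil+1$.

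Round each entry of $U$ to an adjacent multiple of $\delta/\sqrt{lk'}$, and each entry of $W$ to an adjacent multiple of $1/(a\sqrt m)$. All roundings are independent and unbiased. The message consists of $a$ and the resulting integers, in an Elias code~\cite{elias}. The decoder returns the product of the rounded factors, $Q_\delta(\Delta)=\hat U\hat W^\top$.

\subsection{Maintain Predictions}

The server and client $i$ share a matrix $h_i$ of rank at most $k$, which is initially zero. An active client encodes the difference between its gradient and $h_i$. The server uses this message twice: to form an unbiased estimate of the average gradient, and to update $h_i$. Both sides break ties in $[\cdot]_k$ in the same way.

\begin{algorithm}[t]
\caption{Client $i$, when active in round $t$}\label{alg:client}
\begin{algorithmic}[1]
\STATE Receive $x_t$ and set $\Delta_i=\nabla f_i(x_t)-h_i$.
\STATE Upload the code of $Q_i=Q_{\delta_t}(\Delta_i)$.
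\STATE $h_i\leftarrow[h_i+Q_i]_k$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{The server}\label{alg:server}
\begin{algorithmic}[1]
\STATE Set $x_0=z_0$ and $h_i=0$ for all $i$.
\FOR{$t=0,\dots,T-1$}
\STATE Make each client active independently with probability $p_t$, and collect $Q_i$ from the active clients.
\STATE $x_{t+1}=x_t-\frac1N\big(\sum_i h_i+p_t^{-1}\sum_{i\text{ active}}Q_i\big)$.
\STATE $h_i\leftarrow[h_i+Q_i]_k$ for every active $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\eps_0=10^{-5}\eps$ and $\tau_t=t+16$, the schedule is
\begin{align}
p_t&=\min\big\{1,\ \max\{16/\tau_t,\ (N\eps_0^2\tau_t^2)^{-1/3}\}\big\},\label{eq:p}\\
b_t&=\eps_0^2\tau_t^2p_t^2,\qquad \beta_t=\max\{b_t,\,1/(Np_t)\},\nonumber\\
\delta_t^2&=\eps_0^2\,p_t/(S\beta_t),\qquad S=\textstyle\sum_{t<T}p_t.\nonumber
\end{align}

\subsection{Compression Level and Time Complexity}

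Apart from the early rounds in which $p_t=1$, a message has $O(kl)$ bits on average. The main term of the upload probability decays as $t^{-2/3}$. An active client evaluates one gradient, computes one truncated singular value decomposition, and performs $O(k^2l)$ further operations. Each prediction is stored in $O(kl)$ numbers.

\section{Convergence and Communication Analysis}

\paragraph{Notation and Assumptions}
An instance is \emph{admissible} if it satisfies three assumptions.

\textbf{Assumption 1.} (Convex and Smooth) \textit{Each $f_i$ is convex and has an $L$-Lipschitz gradient.}

\textbf{Assumption 2.} (Initial Scale) \textit{The function $f$ has a minimizer $x^*$ with $\|z_0-x^*\|\le R$, and $\frac1N\sum_i\|\nabla f_i(z_0)\|^2\le L^2R^2$.}

\textbf{Assumption 3.} (Spatial Correlation) \textit{Every gradient $\nabla f_i(x)$ has rank at most $k$, where $1\le k\le m$.}

Assumption 3 is vacuous for $k=m$. In particular, $k=m=1$ is the ordinary problem in $\R^l$.

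All parameters are public, and a \emph{protocol} has access to public random coins. At each step the server names a client, who uploads one bit. This bit is any measurable function of the client's loss, the coins and all earlier bits. The choice of client, the decision to stop and the output $\hat z$ depend on the coins and the uploaded bits. Thus the downlink and all computation are free, and the number of rounds is unlimited.

A protocol is \emph{$\eps$-accurate} if $\E\|\hat z-z_T\|^2\le\eps^2R^2$ on every admissible instance. Its \emph{cost} is the supremum, over admissible instances, of the expected number of uploaded bits. We always take $0<\eps\le1$.

\paragraph{Main Results}
The first statement shows that temporal correlation holds automatically. Put
\[
\nu_t=\frac1N\sum_i\|\nabla f_i(z_{t+1})-\nabla f_i(z_t)\|^2 .
\]

\begin{lemma}\label{lem:corr}
Under Assumptions 1 and 2, $\sum_{t\ge0}(t+1)^2\nu_t\le L^2R^2$.
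\end{lemma}

\begin{theorem}\label{thm:upper}
Let $T\le N/\eps$. Under Assumptions 1--3, Algorithms~\ref{alg:client} and~\ref{alg:server} satisfy $\E\|x_t-z_t\|^2\le\eps^2R^2$ for every $t\le T$. Their cost is
\[
O\Big(Nkl\Big[\Lambda\log\Big(2+\frac1{\eps T\sqrt N}\Big)+\log(2T)\Big]\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. If $N\ge2$, $\Lambda\ge C_0$ and $kl\ge C_0(T+N^2\log NT)$, then every $\eps$-accurate protocol has cost at least
\[
c_0\,Nkl\,\Lambda .
\]
This holds even when all clients have a common minimizer.
\end{theorem}

The proofs are in the Appendix. If $1/(T\sqrt N)\le\eps\le N/T$, the third term in~\eqref{eq:Lambda} is the smallest. If $\eps<1/(T\sqrt N)$, the first is. This gives the following corollary.

\begin{corollary}\label{cor:main}
Let $N\ge2$ and $kl\ge C(T+N^2\log NT)$, where $C$ is a sufficiently large absolute constant.
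\begin{enumerate}
\item If $1/(T\sqrt N)\le\eps\le N/T$ and $T/(N\eps^2)\ge C\log^3(2T)$, the least cost of an $\eps$-accurate protocol is $\Theta(kl\,N^{2/3}T^{1/3}\eps^{-2/3})$.
\item If $\eps<1/(T\sqrt N)$ and $T\ge C$, the least cost is $\Omega(NTkl)$ and $O\big(NTkl\log\frac{2}{\eps T\sqrt N}\big)$.
\end{enumerate}
\end{corollary}

\paragraph{Discussion}
The exponent $1/3$ has an informal explanation. Near round $t$, Lemma~\ref{lem:corr} allows a squared gradient change of order $t^{-3}$ per round. A prediction refreshed with probability $p$ is then off by $p^{-2}t^{-3}$ in squared norm. Sampling multiplies this by $1/(Np)$, and the errors of $t$ rounds add. Setting the total equal to $\eps^2$ gives $p=(N\eps^2t^2)^{-1/3}$.

The lower bound shows that this calculation cannot be evaded. In the hard instance, one coordinate acts as a clock and divides the run into $n=\Theta(\Lambda)$ phases. In each phase, half of the clients push a common block of coordinates toward the average of their private vectors. The other half hold an exponentially large list of points. If the block comes close to a listed point, one output coordinate moves, and it never moves back. The same block is reused in every phase, so the instance involves about $n$ times more information per client than its dimension. The last iterate records the outcomes of all $n$ lookups. We show that learning most of them costs $\Omega(Nkl)$ bits each.

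The second part of Corollary~\ref{cor:main} shows that similarity between rounds does not by itself imply compressibility. Lemma~\ref{lem:corr} holds on the hard instances, and yet at high accuracy an average client must send $\Omega(kl)$ bits per reference round.

The results have several limits.
\begin{itemize}
\item For $T>N/\eps$, Theorem~\ref{thm:lower} gives $\Omega(Nkl/\eps)$ under its hypotheses, and we prove no matching upper bound.
\item The lower bound concerns reproducing the run. It does not apply to a protocol that only has to reach a small loss.
\item The upper bound uses convexity, exact gradients and one step per round. It does not cover the nonconvex, stochastic, multi-step setting of~\cite{gradestc}.
\item The constants are large and have not been optimized, and we report no experiments.
\end{itemize}

\section{Conclusion}

For smooth convex losses, in the many-client and high-dimensional range of Corollary~\ref{cor:main}, we determined up to a constant the number of uplink bits needed to reproduce federated gradient descent. A low-rank predictive code with a decaying upload rate is optimal there among all protocols. The main open case is $T>N/\eps$. It would also be useful to know the corresponding rate when the reference run takes several local steps per round.

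\appendix[Proof of Theorems]

Replacing $f_i(x)$ by $a'f_i(x/a)$ changes $L$ and $R$ to any desired values and rescales the reference run. We may therefore fix $L=1$ and choose $R$ as convenient.

\subsection{Proof of Lemma~\ref{lem:corr}}

Every convex function $F$ with a $1$-Lipschitz gradient satisfies~\cite{thg}
\begin{multline}\label{eq:interp}F(x')\ge F(x)+\ip{\nabla F(x)}{x'-x}\\+\tfrac12\|\nabla F(x')-\nabla F(x)\|^2 .
\end{multline}
Put $V(x,x')=\ip{\nabla f(x)-\nabla f(x')}{x-x'}$. Adding two copies of~\eqref{eq:interp} and averaging over the clients gives
\begin{equation}\label{eq:coco}
\begin{split}
V(x,x')&\ge\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\\
&\ge\|\nabla f(x)-\nabla f(x')\|^2 .
\end{split}
\end{equation}
Let $g_t=\nabla f(z_t)$. Then $V(z_t,z_{t+1})=\|g_t\|^2-\ip{g_t}{g_{t+1}}$. The outer inequality in~\eqref{eq:coco} gives $\ip{g_t}{g_{t+1}}\ge\|g_{t+1}\|^2$. Hence
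\[
\nu_t\le\|g_t\|^2-\|g_{t+1}\|^2 .
\]
By summation by parts, it suffices to prove $\sum_t(2t+1)\|g_t\|^2\le R^2$. This is a standard estimate for gradient descent. With $f^*=f(x^*)$, three applications of~\eqref{eq:interp} give
\begin{align*}
\|z_{t+1}-x^*\|^2&\le\|z_t-x^*\|^2-2(f(z_t)-f^*),\\
f(z_t)-f(z_{t+1})&\ge\tfrac12(\|g_t\|^2+\|g_{t+1}\|^2),\\
f(z_t)-f^*&\ge\tfrac12\|g_t\|^2 .
\end{align*}
The first line gives $\sum_t(f(z_t)-f^*)\le R^2/2$. The other two give $f(z_t)-f^*\ge\frac12\|g_t\|^2+\sum_{s>t}\|g_s\|^2$. Summing over $t$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}

We first analyze the code of Section~\ref{sec:codec}.

\begin{lemma}\label{lem:codec}
We have $\E Q_\delta(\Delta)=\Delta$ and $\E\|Q_\delta(\Delta)-\Delta\|^2\le\delta^2$. The message has $O(kl\log(2+\|\Delta\|^2/\delta^2))$ bits.
\end{lemma}
\begin{IEEEproof}
Unbiasedness follows from independence. The error equals $(\hat U-U)W^\top+\hat U(\hat W-W)^\top$, and the two terms are uncorrelated. Unbiased rounding with spacing $s$ has variance at most $s^2/4$. The mean squared error is therefore at most
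\[
\frac{\delta^2}4+\frac{\|\Delta\|^2+\delta^2/4}{4a^2}\le\delta^2 .
\]
The $O(kl)$ transmitted integers have root mean square at most $a+1$. An integer $x$ costs $O(\log(2+x^2))$ bits, so the length bound follows by concavity.
\end{IEEEproof}

Take $R=1$. Let $h_i$ be the prediction at the start of round $t$, and define $\Delta_i=\nabla f_i(x_t)-h_i$ for all clients, active or not. Put
\begin{gather*}
E_t=\E\|x_t-z_t\|^2,\qquad V_t=\E V(x_t,z_t),\\
\Psi_t=\frac1N\sum_i\E\|h_i-\nabla f_i(z_t)\|^2,\qquad
G_t=\frac1N\sum_i\E\|\Delta_i\|^2 .
\end{gather*}
By~\eqref{eq:coco}, $G_t\le2V_t+2\Psi_t$.

\emph{The schedule.} Let $a_t=16\eps_0^2\tau_t^2p_t$, so that $a_tp_t=16b_t$. For $t<T$ we claim
\begin{gather}
\frac{1-p_t}{Np_t}\le b_t\le\frac1{200},\label{eq:s1}\\
a_{t+1}\le\tfrac87a_t,\qquad a_{t+1}(1-p_t/2)\le a_t(1-p_t/3).\label{eq:s2}
\end{gather}
The first inequality is trivial if $p_t=1$, and otherwise follows from $N\eps_0^2\tau_t^2p_t^3\ge1$. For the second,~\eqref{eq:p} gives $b_t\le\max\{256\eps_0^2,(\eps_0\tau_t/N)^{2/3}\}$, and $\tau_t\le16T\le16N/\eps$. Finally, $p_t$ is nonincreasing and $1/\tau_t\le p_t/16$. Thus $a_{t+1}\le(1+p_t/16)^2a_t\le(1+p_t/7)a_t$, which gives~\eqref{eq:s2}.

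\emph{Accuracy.} Given the past, the server's step has mean $\nabla f(x_t)$, and the clients' contributions are independent. By Lemma~\ref{lem:codec}, its expected variance is at most $\big((1-p_t)G_t+\delta_t^2\big)/(Np_t)$. With~\eqref{eq:coco} and~\eqref{eq:s1}, this gives
\begin{equation}\label{eq:E}
E_{t+1}\le E_t-V_t+2b_t(V_t+\Psi_t)+\beta_t\delta_t^2 .
\end{equation}
Since $\nabla f_i(x_t)$ has rank at most $k$,
\[
\|[h_i+Q_i]_k-\nabla f_i(x_t)\|\le2\|Q_i-\Delta_i\| .
\]
So the updated predictions have mean squared distance at most $(1-p_t)\Psi_t+p_t(8\delta_t^2+2V_t)$ from the gradients at $z_t$. Young's inequality with parameter $p_t/2$ then gives
\begin{equation}\label{eq:Psi}
\Psi_{t+1}\le\Big(1-\frac{p_t}2\Big)\Psi_t+3p_tV_t+12p_t\delta_t^2+\frac{3\nu_t}{p_t}.
\end{equation}
Add $a_{t+1}$ times~\eqref{eq:Psi} to~\eqref{eq:E}, and use~\eqref{eq:s1} and~\eqref{eq:s2}:
\begin{multline*}
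E_{t+1}+a_{t+1}\Psi_{t+1}+\tfrac12V_t+b_t\Psi_t\\
\le E_t+a_t\Psi_t+221\beta_t\delta_t^2+55\eps_0^2\tau_t^2\nu_t .
\end{multline*}
Here $E_0=0$, $a_0\Psi_0\le4096\eps_0^2$ and $\sum_{t<T}\beta_t\delta_t^2=\eps_0^2$. Lemma~\ref{lem:corr} gives $\sum_t\tau_t^2\nu_t\le256$. Hence, for every $t\le T$,
\begin{equation}\label{eq:total}
E_t+\sum_{s<t}\big(\tfrac12V_s+b_s\Psi_s\big)\le2\cdot10^4\eps_0^2\le\eps^2 .
\end{equation}

\emph{Cost.} Put $\chi_t=b_tG_t/\eps_0^2$ and $t_*=1/(\eps_0\sqrt N)$. By~\eqref{eq:total}, $\sum_{t<T}\chi_t=O(1)$. Considering the cases $p_t=1$ and $p_t<1$ gives $1\le\beta_t/b_t\le\max\{1,t_*^2/\tau_t^2\}$. Also
\[
G_t/\delta_t^2=(S\chi_t/p_t)(\beta_t/b_t).
\]
By Lemma~\ref{lem:codec} and Jensen's inequality, the cost is $O(Nkl)$ times
\[
\sum_{t<T}p_t\ln\Big(2+\frac{G_t}{\delta_t^2}\Big)
\le\sum_{t<T}(p_t+S\chi_t)+2\sum_{t<T}\ln_+\frac{t_*}{\tau_t},
\]
where $\ln_+=\max\{\ln,0\}$. Since $T\le N/\eps$, we have $\Lambda=\min\{T,(T/(N\eps^2))^{1/3}\}$. By~\eqref{eq:p}, the first sum on the right is $O(S)=O(\Lambda+\log2T)$.

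If $\eps T\sqrt N\ge1$, the second sum is at most $t_*=O(\Lambda)$. Otherwise $\Lambda=T\le t_*$, and the second sum is at most $T\ln(et_*/T)$. This proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

We define a testing problem, show that it needs many bits, and then show that gradient descent solves it. Take $C_0\ge10^7$ sufficiently large, and put
\begin{gather*}
n=\lfloor10^{-7}\Lambda\rfloor,\qquad D=kl-n-1,\qquad K=\lfloor N/2\rfloor,\\
\sigma^2=K/160^2,\qquad M=\lceil e^D\rceil .
\end{gather*}
Then $n\ge1$ and $D\ge kl/2$.

\subsubsection{The testing problem}
Let $\gamma=\mathcal N(0,I_D/D)$. Independently for each $j=1,\dots,n$, draw the following.
\begin{itemize}
\item A fair bit $s_j$, and a list $\cC_j$ of $M$ independent points with law $\gamma$.
\item A point $\theta_j$. If $s_j=1$, it is a uniformly chosen entry of $\cC_j$, which we call \emph{planted}. If $s_j=0$, it is an independent draw from $\gamma$.
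\item Vectors $X_{ij}=\theta_j+Z_{ij}$ for $i=1,\dots,K$, with independent $Z_{ij}\sim\mathcal N(0,\sigma^2I_D/D)$.
\end{itemize}
Client $i\le K$ is a \emph{writer} and holds $X_i=(X_{ij})_j$. Another $K$ clients are \emph{readers}, and each holds $\cC=(\cC_j)_j$. If $N$ is odd, the last client is idle. The task is to guess $s_1,\dots,s_n$.

\begin{lemma}\label{lem:info}
Suppose that a deterministic protocol guesses an expected fraction at most $0.06$ of the bits $s_j$ wrongly. Then its expected length $B$, under the above distribution, is at least $\sigma^2nD/10$.
\end{lemma}

\begin{IEEEproof}
We may assume $B\le\sigma^2nD$. Let $\Pi$ be the transcript and $\theta=(\theta_j)_j$. The inputs that lead to a transcript $\pi$ form a product set, given by conditions $X_i\in S_i(\pi)$ and $\cC\in S_0(\pi)$. Hence
\begin{gather*}
\Pr[\Pi=\pi\mid\theta,\cC]=q_\pi(\theta)\,\mathbf 1[\cC\in S_0(\pi)],\\
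q_\pi(\theta)=\prod_{i\le K}q_{\pi,i}(\theta),\quad
q_{\pi,i}(\theta)=\Pr[\theta+Z_i\in S_i(\pi)].
\end{gather*}
We discard transcripts for which some $S_i(\pi)$, $i\ge1$, is a null set. The remaining functions $q_{\pi,i}$ are smooth and positive.

\emph{Step 1: Fisher information.} Fix $\theta$ and $\cC$, and put $\zeta_i=\E[Z_i\mid\Pi]$. Given $\Pi$, the vectors $Z_i$ are independent, and each is a Gaussian conditioned on an event of probability $q_{\Pi,i}$. Differentiating the Gaussian density gives
\[
\nabla\ln q_\Pi=\frac D{\sigma^2}\sum_i\zeta_i .
\]
For every vector $v$, Jensen's inequality gives $e^{\ip v{\zeta_i}}\le e^{\sigma^2\|v\|^2/(2D)}/q_{\Pi,i}$. Optimizing over $v$ yields
\[
\|\zeta_i\|^2\le\frac{2\sigma^2}{D}\ln\frac1{q_{\Pi,i}} .
\]
For $i\ne i'$, conditional independence gives $\E\ip{\zeta_i}{\zeta_{i'}}=\E\ip{Z_i}{Z_{i'}}=0$. Thus $\E\|\nabla\ln q_\Pi\|^2\le(2D/\sigma^2)\,\E\ln(1/q_\Pi)$.

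The last expectation is the entropy of $\Pi$ given $\theta$ and $\cC$. Transcripts are prefix-free, so it is at most $\ln2$ times the conditional expected length. Averaging over $\theta$ and $\cC$,
\begin{equation}\label{eq:fisher}
\E\|\nabla\ln q_\Pi(\theta)\|^2\le1.4\,DB/\sigma^2 .
\end{equation}

\emph{Step 2: information under the null hypothesis.} Fix $j$. Let $Y$ consist of all $\theta_{j'}$ and $\cC_{j'}$ with $j'\ne j$. Write $\E_0$ and $\Pr_0$ for conditioning on $s_j=0$, and define
\[
\psi_\pi(\theta_j)=\frac{q_\pi(\theta)}{\int q_\pi(\theta)\,\gamma(d\theta_j)},\qquad
I_j=\E_0\ln\psi_\Pi(\theta_j).
\]
Under $\Pr_0$, the function $\psi_\Pi$ is the density of $\theta_j$ with respect to $\gamma$, given $(\Pi,Y,\cC_j)$. Note that $\psi_\pi$ depends on $\pi$ and $Y$, but not on $\cC_j$.

The Gaussian logarithmic Sobolev inequality~\cite{gross} states that
\[
\int\psi\ln\psi\,d\gamma\le\frac1{2D}\int\psi\,\|\nabla\ln\psi\|^2d\gamma
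\]
for every smooth positive probability density $\psi$ with respect to $\gamma$. Since $\Pr[s_j=0]=1/2$, it follows that $I_j\le D^{-1}\E\|\nabla_{\theta_j}\ln q_\Pi\|^2$. By~\eqref{eq:fisher},
\begin{equation}\label{eq:sumI}
\sum_jI_j\le1.4\,B/\sigma^2 .
\end{equation}

Let $\tilde\psi_\pi=\psi_\pi\mathbf 1[\psi_\pi\le e^{D/4}]$ and $A_\pi=\int\tilde\psi_\pi\,d\gamma\le1$. The negative part of $\ln\psi_\Pi(\theta_j)$ has $\E_0$-mean at most $1$, because $x\ln(1/x)\le1$. Markov's inequality gives
\begin{equation}\label{eq:A}
\E_0A_\Pi=\Pr\nolimits_0[\psi_\Pi(\theta_j)\le e^{D/4}]\ge1-\frac{4(I_j+1)}D .
\end{equation}

\emph{Step 3: the planted case looks the same.} The pair $(Y,\cC_j)$ has the same law for both values of $s_j$. Given this pair, let $P_0$ and $P_1$ be the two laws of $\Pi$. They satisfy
\[
P_1(\pi)=P_0(\pi)\cdot\frac1M\sum_{c\in\cC_j}\psi_\pi(c).
\]
Fix $Y$ and $\pi$. The values $\tilde\psi_\pi(c)$ are independent, lie in $[0,e^{D/4}]$ and have mean $A_\pi$. By Hoeffding's inequality, their average is below $A_\pi-0.1$ with probability at most $\exp(-e^{D/2}/50)$.

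Call $\pi$ short if it has at most $e^{D/4}$ bits. There are at most $2^{e^{D/4}}$ short transcripts. So, with probability at least $0.99$ over $\cC_j$, every short $\pi$ satisfies
\[
\min\{P_0(\pi),P_1(\pi)\}\ge(A_\pi-0.1)P_0(\pi).
\]
Under $\Pr_0$, the transcript is not short with probability at most $2Be^{-D/4}\le0.01$. Together with~\eqref{eq:A}, this shows that the guess of $s_j$ is wrong with probability at least
\[
\frac12\,\E\sum_\pi\min\{P_0(\pi),P_1(\pi)\}\ge0.44-\frac{2(I_j+1)}D .
\]
The average of these error probabilities is at most $0.06$. Hence $\frac1n\sum_jI_j\ge0.19D-1\ge D/6$, and~\eqref{eq:sumI} proves the lemma.
\end{IEEEproof}

\subsubsection{The convex losses}
The losses depend only on the first $k$ columns of the model, so Assumption 3 holds. Write these $kl$ coordinates as $(\xi,y,w)\in\R\times\R^D\times\R^n$, and take $z_0=0$ and $R=3T$. Put
\begin{gather*}
P=\frac T{6n},\quad \kappa=\frac1{4nP},\quad \mu=\frac{120}P,\quad \phi=\frac KN,\\
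\rho^2=\frac{\kappa P^2}{60\mu(1+\mu K)},\quad r=\frac\rho{10},\quad \eta=\frac{\mu r}{12}.
\end{gather*}
Then $P\ge120$, $\mu\le1$ and $\phi\in[\frac13,\frac12]$. Substitution gives
\begin{equation}\label{eq:nr}
nr^2=\frac{P^2}{2.88\cdot10^6\,(1+\mu K)} .
\end{equation}
For $j=1,\dots,n$, let $o_j=(j-\frac12)P$ and
\begin{equation}\label{eq:H}
H_j(\xi)=-\xi+\kappa\xi^2-\kappa(\xi-o_j)^2=-\alpha_j\xi-\kappa o_j^2,
\end{equation}
where $\alpha_j=1-2\kappa o_j\in[\frac12,1]$. Writer $i$ and the readers are assigned the functions
\begin{align*}
F_i(\xi,y)&=\max\Big\{-T,\ \max_j\big(H_j(\xi)-\mu\rho\ip{X_{ij}}y\big)\Big\},\\
F_0(y,w)&=\frac\mu2\|y\|^2+\max\Big\{0,\ \max_{j,\;c\in\cC_j}J_{j,c}(y,w)\Big\},
\end{align*}
respectively, where
\[
J_{j,c}(y,w)=\frac\mu8\big(r^2-\|y-\rho c\|^2\big)-\eta w_j .
\]
Both are finite maxima of differentiable convex functions, since $\frac\mu2\|y\|^2+J_{j,c}$ is convex.

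The loss of a client is the Moreau envelope $x\mapsto\min_{x'}\{F(x')+\frac12\|x-x'\|^2\}$ of its assigned function $F$. An idle client has loss zero. We use these standard facts~\cite{bc}. The envelope is convex, has a $1$-Lipschitz gradient, and has the same minimizers as $F$. Its gradient at $x$ is $x-x'$, where $x'$ is the minimizing point, called the proximal point. This gradient lies in $\partial F(x')$, which here is the convex hull of the gradients of the pieces that attain the maximum at $x'$.

The point with $\xi=2T$, $y=0$ and all $w_j=3r/2$ minimizes every $F_i$ and $F_0$. By~\eqref{eq:nr}, its norm is at most $R$. Smoothness then bounds every initial gradient by $R$. Thus the instance is admissible for every value of the random inputs, and the clients have a common minimizer.

\subsubsection{Gradient descent solves the tests}
Write $z_t=(\xi_t,y_t,w_t)$.

\begin{lemma}\label{lem:read}
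With probability at least $0.99$, the following holds for all $j$: if $s_j=0$ then $w_{T,j}=0$, and if $s_j=1$ then $w_{T,j}\ge r$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: removing the entries that are not planted.} Consider the \emph{reduced run}, in which $F_0$ keeps only the pieces $J_{j,\theta_j}$ with $s_j=1$. Let $(\rho u_t,w_t')$ be the readers' proximal point at time $t$ in this run. The $w$-coordinates of the readers' gradient lie in $[-\eta,0]$. Hence $w_t$ is nondecreasing in $t$, and $0\le w_{t,j}\le w'_{t,j}\le w_{t,j}+\eta$.

The list entries that are not planted are independent of the reduced run. The density of $\gamma$ is at most $(D/2\pi)^{D/2}$, and a ball of radius $1/10$ has volume at most $(2\pi e/D)^{D/2}10^{-D}$. So any such ball has $\gamma$-measure at most $6^{-D}$. Except with probability $TnM6^{-D}\le0.005$, none of these entries is within $1/10$ of any $u_t$ with $t<T$.

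In that case every omitted piece is negative at every proximal point. Restoring the pieces leaves $F_0$ unchanged at these points and does not decrease it elsewhere, so the proximal points stay the same. By induction on $t$, the true run equals the reduced run. We analyze the reduced run from now on. In it, $w_{T,j}=0$ whenever $s_j=0$.

\emph{Step 2: a Gaussian event.} The $\theta_j$ are independent with law $\gamma$. Put $\bar X_j=\frac1K\sum_iX_{ij}$. We require that $\|\theta_j\|^2\in[0.9,1.1]$, that $\|Z_{ij}\|^2\le2\sigma^2$, and that $\|\bar X_j-\theta_j\|\le2\sigma/\sqrt K$. We also require that any two different vectors among the $\theta_j$ and $Z_{ij}$ have inner product at most $0.1$ in absolute value.

By Bernstein's inequality for sums of products of Gaussians, each of these $O(N^2n^2)$ conditions fails with probability at most $2e^{-\Omega(D/N^2)}$. For large $C_0$, they all hold with probability at least $0.995$. They imply
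\begin{gather}
|\ip{X_{ij}}{X_{i'j'}}|\le2+2\sigma^2\,\mathbf 1[(i,j)=(i',j')],\label{eq:g1}\\
|\ip{X_{ij}}{\theta_{j'}}|\le2,\qquad \|\bar X_j-\theta_j\|\le\tfrac1{80},\label{eq:g2}\\
\|\theta_j-\theta_{j'}\|\ge1\quad(j\ne j').\label{eq:g3}
\end{gather}
Define the seminorm $\|y\|_*=\max_{i,j}|\ip{X_{ij}}y|$.

\emph{Step 3: bounds on $y_t$.} The $y$-gradient of writer $i$ is $-\mu\rho\sum_j\omega_{ij}X_{ij}$, with nonnegative weights that depend on $t$ and sum to at most one. Put $v_t=\frac1K\sum_{i,j}\omega_{ij}X_{ij}$. By~\eqref{eq:g1},
\[
\|v_t\|^2\le\|v_t\|_*\le2+2\sigma^2/K\le3 .
\]
The $y$-gradient of a reader is $\mu\rho(u_t+e_t)$, where
\[
e_t=\tfrac14\sum_{j:\,s_j=1}\omega_j(\theta_j-u_t)
\]
for weights $\omega_j$ of the same kind. A piece with positive weight is nonnegative at the proximal point, so it has $\|\theta_j-u_t\|\le\frac1{10}$. Thus $\|e_t\|\le\frac1{40}$.

Put $\hat y_t=y_t/((1+\mu)\rho)$ and $\lambda=\phi\mu/(1+\mu)$, so that $20/P\le\lambda<1$. The proximal equation $y_t=\rho u_t+\mu\rho(u_t+e_t)$ and the gradient step become
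\begin{align}
u_t&=\hat y_t-\frac{\mu}{1+\mu}\,e_t,\label{eq:u}\\
\hat y_{t+1}&=(1-\lambda)\hat y_t+\lambda\Big(v_t-\frac{e_t}{1+\mu}\Big).\label{eq:y}
\end{align}
By induction, $\|\hat y_t\|\le3$.

By~\eqref{eq:g2} and~\eqref{eq:u}, $\|e_t\|_*\le\frac14(2+\|\hat y_t\|_*+\frac12\|e_t\|_*)$. So $\|\hat y_t\|_*\le5$ implies $\|e_t\|_*\le2$, and then~\eqref{eq:y} gives $\|\hat y_{t+1}\|_*\le5$. By induction, $\|y_t\|_*\le10\rho$ for all $t$.

\emph{Step 4: the clock.} Let $(\xi',y')$ be the proximal point of writer $i$ at a time $t<T$. Then $\xi'\in[\xi_t,\xi_t+1]$ and $y'=y_t+\mu\rho\sum_j\omega_{ij}X_{ij}$. By Step 3 and~\eqref{eq:g1}, every $j$ satisfies
\begin{equation}\label{eq:pert}
|\mu\rho\ip{X_{ij}}{y'}|\le\mu\rho^2(12+2\mu\sigma^2)\le\kappa P^2/5 .
\end{equation}
Each increment of $\xi_t$ lies in $[0,\frac12]$, so $0\le\xi'\le T/2+1$. By~\eqref{eq:H} and~\eqref{eq:pert}, each nonconstant piece of $F_i$ has value at least
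\[
-(T/2+1)-T/24-T/120>-T
\]
at $(\xi',y')$. The constant piece therefore has weight zero, and each increment of $\xi_t$ lies in $[\frac16,\frac12]$. In particular, $\xi_T\ge nP$.

Call $t$ a time of phase $j$ if $\xi_t\in[o_j-P/4,\ o_j+P/4-1]$. These times are consecutive and smaller than $T$, and there are at least $P-3\ge2\lceil P/3\rceil$ of them. At such a time, $|\xi'-o_j|\le P/4$ and $|\xi'-o_{j'}|\ge3P/4$ for $j'\ne j$. By~\eqref{eq:H}, $H_j(\xi')$ exceeds every other $H_{j'}(\xi')$ by at least $\kappa P^2/2$. By~\eqref{eq:pert}, piece $j$ is the unique maximum for every writer. Hence $v_t=\bar X_j$ throughout phase $j$.

\emph{Step 5: the lookup.} Suppose $s_j=1$. At the start of phase $j$ we have $\|\hat y_t-\bar X_j\|\le5$. At every time of the phase after the first $\lceil P/3\rceil$, equations~\eqref{eq:u},~\eqref{eq:y} and~\eqref{eq:g2} give
\[
\|u_t-\theta_j\|\le5e^{-20/3}+\tfrac1{40}+\tfrac1{80}\le\tfrac1{20}.
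\]
By~\eqref{eq:g3}, all other planted pieces are then negative, while
\[
J_{j,\theta_j}(\rho u_t,w_t')\ge\tfrac{3}{32}\mu r^2-\eta w'_{t,j}=\eta\big(\tfrac98r-w'_{t,j}\big).
\]
If $w_{t,j}<r$, then $w'_{t,j}<r+\eta\le\frac{13}{12}r$, so this value is positive. Piece $j$ then has weight one, and $w_{t,j}$ increases by $\phi\eta\ge10r/(3P)$. At least $P/3$ such times are available, so $w_{t,j}$ reaches $r$. It never decreases, and hence $w_{T,j}\ge r$.
\end{IEEEproof}

\subsubsection{Completing the proof}
We have $\mu K\le360nN/T$. The choice of $n$ gives
\[
n\sqrt{1+\mu K}\le n+19n^{3/2}\sqrt{N/T}\le2\cdot10^{-7}/\eps .
\]
Since $R=18nP$, equation~\eqref{eq:nr} yields $r\sqrt n\ge20\,\eps R$.

Run an $\eps$-accurate protocol of cost $B_0$ on the losses above. Each client can form its loss from its own input. Let $\hat w$ be the $w$-part of the output, and guess $s_j=1$ exactly when $\hat w_j\ge r/2$. On the event of Lemma~\ref{lem:read}, each wrong guess contributes at least $r^2/4$ to the squared error. The expected fraction of wrong guesses is therefore at most
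\[
0.01+\frac{4\eps^2R^2}{nr^2}\le0.02 .
\]
By Markov's inequality, we can fix the coins so that this fraction is at most $0.06$ and the expected length is at most $3B_0$. Lemma~\ref{lem:info} gives
\[
B_0\ge\sigma^2nD/30=\Omega(Nkl\Lambda),
\]
which proves Theorem~\ref{thm:lower}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{gradestc} S. Zheng, Z. Zhang, Y. Deng, G. Min, and L. Cui, ``Communication-efficient federated learning by exploiting spatio-temporal correlations of gradients,'' arXiv:2601.10491, 2026.
\bibitem{edin} A. Edin, M. Kieffer, M. Johansson, and Z. Chen, ``Exploiting correlations in federated learning: Opportunities and practical limitations,'' arXiv:2604.14751, 2026.
\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{NeurIPS}, 2017.
\bibitem{atomo} H. Wang \emph{et al.}, ``ATOMO: Communication-efficient learning via atomic sparsification,'' in \emph{NeurIPS}, 2018.
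\bibitem{lag} T. Chen, G. Giannakis, T. Sun, and W. Yin, ``LAG: Lazily aggregated gradient for communication-efficient distributed learning,'' in \emph{NeurIPS}, 2018.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
\bibitem{temporal} D. Jhunjhunwala, A. Mallick, A. Gadhikar, S. Kadhe, and G. Joshi, ``Leveraging spatial and temporal correlations in sparsified mean estimation,'' in \emph{NeurIPS}, 2021.
\bibitem{saga} A. Defazio, F. Bach, and S. Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' in \emph{NeurIPS}, 2014.
\bibitem{dqgd} C.-Y. Lin, V. Kostina, and B. Hassibi, ``Differentially quantized gradient methods,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol. 3, 1987.
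\bibitem{ka} J. H. Korhonen and D. Alistarh, ``Towards tight communication lower bounds for distributed optimisation,'' in \emph{NeurIPS}, 2021.
\bibitem{vww} S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{SODA}, 2020.
\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' in \emph{NeurIPS}, 2022.
\bibitem{bicolor} L. Condat, A. Maranjyan, and P. Richt\'arik, ``BiCoLoR: Communication-efficient optimization with bidirectional compression and local training,'' arXiv:2601.12400, 2026.
\bibitem{zdjw} Y. Zhang, J. Duchi, M. I. Jordan, and M. J. Wainwright, ``Information-theoretic lower bounds for distributed statistical estimation with communication constraints,'' in \emph{NeurIPS}, 2013.
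\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{STOC}, 2016.
\bibitem{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, 1975.
\bibitem{aras} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, ``A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors,'' in \emph{ISIT}, 2019.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 68, 2004.
\bibitem{gn} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol. 31, 2015.
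\bibitem{elias} P. Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{thg} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\end{thebibliography}

\end{document}
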